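# Resource Allocation with Unknown Nonconvex Constraints: A Phase-Modulated Extremum Seeking Approach and Applications to Demand Response

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study resource allocation among $N$ consumers who share a supplier with a strongly convex cost. Each consumer has a scalar setting and an unknown, static, locally measured consumption function. Ma, Hu, and Spanos proposed an extremum seeking control (ESC) primal-dual algorithm for this problem, with a semi-global practical stability theorem for smooth convex functions. We remove convexity and smoothness on the consumer side and make the stability global. Any nonnegative continuous consumption function is allowed, and so are staircase functions. Each consumer modulates the phase of its dither by its own filtered cost, and the coordinator is unchanged. Under explicit tuning conditions and without noise, price and supply converge globally and exponentially to within $O(\omega^{-1/2})$ of their equilibrium values, where $\omega$ is the dither frequency. Supply covers demand on average, and the average cost exceeds the global optimum by at most $O(1/\omega)$ per consumer. If every consumer has a unique best response to the equilibrium price, the global optimizer is uniformly globally practically asymptotically stable. For $\eta$-strongly convex discomfort costs and consumption within $\rho$ of a convex function, a dither amplitude of order $\sqrt{\rho/\eta}$ suffices. This order is necessary for any controller that succeeds from all initial times and states. With small random price offsets, the root-mean-square mismatch between supply and demand is, in the high-frequency limit, at most half the range of one device, for every $N$.**

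## I. INTRODUCTION

### A. Motivation

A consumer in a demand response program chooses a setting, such as a temperature, but pays for power. The map from setting to power can be measured, although it is seldom known. Ma, Hu, and Spanos [1] estimate its derivative by ESC and insert the estimate into a primal-dual flow. Their main result [1, Theorem 2] states that the optimum is semi-globally practically asymptotically (SPA) stable when three parameters are small, the costs are strongly convex, and the unknown maps are smooth and convex.

Convexity of an unknown map is hard to certify, and it fails for staged equipment, whose consumption is a staircase. For this case [1, Remark 2] suggests convex approximation followed by rounding, without an error bound. The derivative of a staircase vanishes almost everywhere, and the allocation problem can have $2^N$ strict local minimizers. A small-amplitude gradient estimate cannot distinguish among them.

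We keep the coordinator and the information pattern of [1]. We replace the four states of each consumer by two low-pass filters, one of which shifts the phase of the dither. The contributions are as follows.

1. Theorem 2 gives a global exponential estimate without convexity or differentiability of the consumers' functions. The tuning is explicit and independent of the initial state. It involves $N$ only through per-consumer data. The operating limits hold at all times, and bounded errors in the consumers' measurements are allowed.
2. When best responses at the equilibrium price are unique, the attractor is the global optimum. This covers the setting of [1] with a positive weight on discomfort, where the dither amplitude may be arbitrarily small. When there are ties, the global optimal cost is still matched in time average, up to a vanishing error.
3. Theorem 3 shows that our amplitude condition has the best possible order among controllers that work from every initial time and state.
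4. Theorem 4 bounds the fluctuation of the total load, an issue raised in the conclusions of [1].

### B. Related Works

The standard analysis of ESC rests on averaging [2], [3]. Saddle-point and primal-dual versions for convex programs appear in [4]–[6], and hard input constraints are treated by projection in [6], [7]. These methods estimate gradients and give semi-global practical stability. For unconstrained costs under convexity-type conditions, global practical stability [8] and unbiased exponential convergence [9] are also available.

Several schemes can pass local extrema of an unconstrained cost. They use a slowly decreasing amplitude [10], the smoothing caused by a large dither [11], [12], or a monitoring function [13]. The recent theorem of Williams [12] covers locally Lipschitz costs. It assumes that the gradient flow of the smoothed cost is globally stable, and its limit is the equilibrium of that flow. Sampled-data ESC can run a global optimization routine [14], which searches the joint input space.

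For nonconvex allocation with *known* functions, the optimality of market-clearing best responses is due to Everett [15], and the smallness of the duality gap to Aubin and Ekeland [16]. Wang [17] and Bonnans *et al.* [18] obtain a gap of order $N^{-2}$ per agent for a smooth cost of a scalar aggregate. Their algorithms call a best-response oracle. Breaking ties by small perturbations is also known [19]. Theorem 1 below and the order of the gap in Theorem 4 belong to this theory. Our contribution is to attain these benchmarks by a stable feedback law that has neither a model nor an oracle. To our knowledge, no earlier ESC primal-dual scheme does so.

The design also has antecedents. A decreasing reference, and a periodic function of its difference from the cost, come from sliding-mode optimization [20], [21]. Bounded ESC puts the cost in the phase of a sinusoid [22]. In those schemes the resulting signal drives the velocity of the input. Here a filtered cost drives its position, which lets us replace averaging by a barrier argument on the phase.

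### C. Organization

Section II fixes notation and proves a lemma for the coordinator. Section III contains the problem, the algorithm, and the theorems. Section IV treats staged heating, ventilation, and air conditioning (HVAC) systems. Section V works out two examples, and Section VI concludes.

## II. PRELIMINARIES

We write $\Pi_X$ for the projection onto an interval $X$, and
$$\langle v\rangle=\limsup_{T\to\infty}\frac1T\int_0^T v(t)\,dt .$$
The symbol $[v]^+_\lambda$ equals $v$ if $v>0$ or $\lambda>0$, and equals zero otherwise. Differential relations hold almost everywhere.

*Definition 1:* Let $f$ be bounded and lower semicontinuous on a compact interval. Its *upper envelope* $\bar f$ is its least upper semicontinuous majorant. Its *convex envelope* $\check f$ is its greatest convex minorant. Its *nonconvexity* is $\sup(f-\check f)$.

We use the following standard facts. The function $\check f$ is continuous and has the same minimum as $f$. Its minimizers form the convex hull of those of $f$. Also, $\sup|\check f_1-\check f_2|\le\sup|f_1-f_2|$.

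*Definition 2:* For a system with state $\mathbf z$ and parameter $\varepsilon$, a compact set $\mathcal A$ is *uniformly globally practically asymptotically (UGPA) stable* if there is $\beta\in\mathcal{KL}$ with the following property. For each $\nu>0$ there is $\varepsilon^*>0$ such that, for $\varepsilon\le\varepsilon^*$, every solution from every initial time and state satisfies
$$\operatorname{dist}(\mathbf z(t),\mathcal A)\le\beta\big(\operatorname{dist}(\mathbf z(t_0),\mathcal A),\,t-t_0\big)+\nu,\qquad t\ge t_0 .$$

SPA stability is weaker, since it lets $\varepsilon^*$ depend on a bound on the initial state.

The next lemma uses the familiar device of adding a cross term to an energy function. The term is chosen so that only the product $ev$ matters. This is needed because the demand error $v$ does not become small when demand has jumps.

*Lemma 1:* Let $g,k>0$ and $0<\eta_2\le\eta_3$, and put
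$$\Omega=\sqrt{gk},\qquad \alpha=\min\Big\{\frac{\Omega}{4},\ \frac{g}{2\eta_3},\ \frac{k\eta_2}{18}\Big\},\qquad R^2=\frac{e^2}{g}+\frac{r^2}{k}. \tag{1}$$
There is a $C^1$ function $V(e,r)$ with $R^2/4\le V\le 3R^2/4$ such that, whenever
$$\dot e=g(v-r),\qquad \dot r=k(e-hr),\qquad h(t)\in[\eta_2,\eta_3], \tag{2}$$
we have
$$\dot V\le-\alpha R^2+2\max\{ev,0\}. \tag{3}$$

*Proof:* Let $z_1=e/\sqrt g$ and $z_2=r/\sqrt k$. Then $\dot z_1=\sqrt g\,v-\Omega z_2$ and $\dot z_2=\Omega z_1-khz_2$. The function $\psi=z_1^3z_2/R^2$, with $\psi(0)=0$, is $C^1$, and $|\psi|\le R^2/2$. Direct differentiation gives
$$\partial_1\psi=z_1\chi,\qquad \chi=\frac{z_1z_2(z_1^2+3z_2^2)}{R^4},\qquad \partial_2\psi=\frac{z_1^3(z_1^2-z_2^2)}{R^4}.$$
Hence $|\chi|\le3/2$, $|\partial_2\psi|\le|z_1|$, and
$$z_1\partial_2\psi-z_2\partial_1\psi=z_1^2-\frac{4z_1^2z_2^2}{R^2}\ge z_1^2-4z_2^2 .$$
Take $V=R^2/2-b\psi$ with $b=2\alpha/\Omega\le1/2$. The bounds on $V$ follow, and
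$$\begin{aligned}\dot V&\le(1-b\chi)ev-khz_2^2-2\alpha(z_1^2-4z_2^2)+bkh|z_1z_2|\\&\le 2\max\{ev,0\}-\big(2\alpha-\tfrac12b^2k\eta_3\big)z_1^2-\big(\tfrac12k\eta_2-8\alpha\big)z_2^2 .\end{aligned}$$
Here we used $0<1-b\chi<2$ and Young's inequality. Both coefficients in parentheses are at least $\alpha$ by (1). ■

## III. MAIN RESULTS

### A. Problem Formulation

Consumer $i\in\{1,\dots,N\}$ chooses $x_i$ in $X_i=[x_i^{\min},x_i^{\max}]$, an interval of length $D_i>0$. It incurs the discomfort $c_i(x_i)$ and consumes $f_i(x_i)$, where $f_i$ is unknown. Supplying $q$ costs $w(q)$. For a tradeoff weight $\tau\in[0,1)$, put $C_i=\tau c_i$ and $W=(1-\tau)w$. The problem of [1] is
$$\begin{aligned}\text{(P)}\qquad\text{minimize}\quad&\sum_{i=1}^NC_i(x_i)+W(q)\\ \text{subject to}\quad&\sum_{i=1}^Nf_i(x_i)=q,\qquad x_i\in X_i .\end{aligned}$$
A consumer with several devices is counted once per device. We write $J(x)=\sum_iC_i(x_i)+W(\sum_if_i(x_i))$ and denote the global optimal value by $J^*$.

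*Assumption 1:*

- (a) Each $C_i$ is continuous, with $|C_i|\le\bar C$.
- (b) Each $f_i:X_i\to[0,F]$ is lower semicontinuous, where $F>0$. Every $x\in X_i$ is a limit of continuity points $x_n$ of $f_i$ with $f_i(x_n)\to f_i(x)$.
- (c) $W\in C^2(\mathbb R)$, $W'(0)\ge0$, and $0<\eta_2\le NW''\le\eta_3$.

Part (b) holds for all nonnegative continuous functions. It also allows finitely many interior jumps, with the lower value taken at each jump. Only the values of $W$ on $[0,NF]$ enter (P). Thus any increasing, strongly convex $C^2$ cost on that interval satisfies (c) after quadratic extension.

For a price $p\in\mathbb R$, define
$$L_i(x,p)=C_i(x)+pf_i(x),\qquad d_i(p)=\inf_{x\in X_i}L_i(x,p),\qquad d=\sum_id_i .$$
Each $d_i$ is concave, with slopes between $\inf f_i$ and $\sup f_i$. For $p\ge0$ the infimum is attained, and we call the minimizers *best responses*. We write $\check L_i(\cdot,p)$ for the convex envelope of $L_i(\cdot,p)$. The functions $L_i$, $\check L_i$, and $d_i$ are $F$-Lipschitz in $p$. Let $W^*$ be the convex conjugate of $W$.

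The following duality facts are classical [15], [16]. We prove them in the form needed here.

*Theorem 1:* Under Assumption 1, $d-W^*$ has a unique maximizer $\lambda^*$. Let $J_R$ be the maximum, and define $q^*$ by $W'(q^*)=\lambda^*$. Then $0\le q^*\le NF$, $0\le\lambda^*\le W'(NF)$, $J_R\le J^*$, and
$$d(p)\le d(\lambda^*)+q^*(p-\lambda^*)\qquad\text{for all }p. \tag{4}$$
If each consumer has a unique best response $x_i^*$ to $\lambda^*$, then $(x^*,q^*)$ is the unique global solution of (P), and $J_R=J^*$.

*Proof:* The function $d-W^*$ is strongly concave, so it has a unique maximizer. Its optimality condition is (4). The slopes of $d$ lie in $[0,NF]$, which gives the bounds on $q^*$ and $\lambda^*$. We have $J_R=d(\lambda^*)-\lambda^*q^*+W(q^*)$. Convexity of $W$ then gives, for all $x$ and $q$,
$$\sum_iC_i(x_i)+W(q)\ge J_R+\lambda^*\Big(q-\sum_if_i(x_i)\Big)+\sum_i\big(L_i(x_i,\lambda^*)-d_i(\lambda^*)\big). \tag{5}$$
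Thus $J_R\le J^*$. Equality holds in (5) when $q=q^*$, so it remains to show $\sum_if_i(x_i^*)=q^*$.

Let $x_i(p)$ be a best response to $p\ge0$. Then $\sum_if_i(x_i(p))$ is a supergradient of $d$ at $p$. It is therefore at most $q^*$ for $p>\lambda^*$ and at least $q^*$ for $p<\lambda^*$. As $p\to\lambda^*$, we have $L_i(x_i(p),\lambda^*)\to d_i(\lambda^*)$. Compactness and lower semicontinuity imply $x_i(p)\to x_i^*$.

Letting $p\downarrow\lambda^*$ gives $\sum_if_i(x_i^*)\le q^*$. If $\lambda^*=0$, then $q^*=0$ and equality follows. If $\lambda^*>0$, continuity of $C_i$ gives $f_i(x_i(p))\to f_i(x_i^*)$, and letting $p\uparrow\lambda^*$ gives the reverse inequality. ■

*Remark 1:* By (5), no time-varying schedule with $\langle\sum_if_i(x_i)-q\rangle\le0$ has average cost below $J_R$. So $J_R$ is a lower bound even for a controller that knows every $f_i$.

### B. ESC-Based Primal-Dual Algorithm

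Consumer $i$ applies the setting $u_i$ and measures its consumption $y_i=f_i(u_i)$. The coordinator measures $Y=\sum_iy_i$ and broadcasts the price $\hat\lambda$. The algorithm is
$$u_i=\Pi_{X_i}\Big(\hat x_i+a_i\sin\big(\omega t+\tfrac{\omega}{m}\xi_i\big)\Big), \tag{6}$$
$$\dot{\hat x}_i=-\omega(\hat x_i-u_i), \tag{7}$$
$$\dot\xi_i=-\omega\big(\xi_i-C_i(u_i)-\hat\lambda y_i-n_i(t)\big), \tag{8}$$
$$\dot{\hat q}=k^q\big(\hat\lambda-W'(\hat q)\big), \tag{9}$$
$$\dot{\hat\lambda}=g^\lambda\,[\,Y-\hat q\,]^+_{\hat\lambda}. \tag{10}$$
Equations (9) and (10) are the coordinator of [1]. The measurable signal $n_i$, with $|n_i|\le\bar n$, is the error in the consumer's reading of its cost. The state space is given by $\hat x_i\in X_i$, $\xi_i\in\mathbb R$, $\hat q\in\mathbb R$, and $\hat\lambda\ge0$. It is forward invariant, and $u_i\in X_i$ and $|u_i-\hat x_i|\le a_i$ always hold.

The idea is as follows. The phase in (6) stands still when $\xi_i$ falls at rate $m$. So the dither lingers at settings that are cheaper than the recent average $\xi_i$, and passes quickly over the others.

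At jumps of $f_i$ we use the usual convexification. A *solution* is a locally absolutely continuous trajectory that satisfies (6)–(10) with measurable $y_i(t)\in[f_i(u_i(t)),\bar f_i(u_i(t))]$. All results hold for every solution.

To see that solutions exist, replace the bracket in (10) by $Y-\hat q+s(1+|\hat q|)$. Here $s=0$ for $\hat\lambda>0$, $s\in[0,1]$ for $\hat\lambda=0$, and $s=1$ for $\hat\lambda<0$. The resulting inclusion is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. It therefore has solutions for all future times [23]. They keep $\hat\lambda\ge0$, and they satisfy (10) because $\dot{\hat\lambda}=0$ almost everywhere on $\{\hat\lambda=0\}$.

The gains $k^q,g^\lambda>0$ are arbitrary. Put $g=Ng^\lambda$ and $k=k^q/N$, and take $\Omega$ and $\alpha$ from (1). Let $\rho_i$ be the nonconvexity of $f_i$, and define
$$\bar\lambda=W'(NF)+\frac{5gF}{\alpha},\qquad \kappa=\min_i\frac{a_i}{4D_i},\qquad \varepsilon=\frac m\omega+\bar n. \tag{11}$$

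*Assumption 2:* The parameters satisfy $m\ge2gF^2(1+5\Omega/\alpha)$, $\omega\ge\alpha$, and $\varepsilon\le1$. For each $i$, $0<a_i\le2D_i$, and at least one of the following holds:

- (a) $a_i=2D_i$;
- (b) for some $\eta_1\ge0$, $C_i(x)-\eta_1x^2/2$ is convex and $\eta_1a_i^2\ge64\bar\lambda\rho_i$.

Option (a) is available for every problem that satisfies Assumption 1. If $C_i$ and $f_i$ are convex, option (b) holds for every amplitude.

We measure the error by
$$\mathcal E=|\hat\lambda-\lambda^*|+\frac{|\hat q-q^*|}{N}+\max_i\Big\{|\xi_i-d_i(\lambda^*)|+\check L_i(\hat x_i,\lambda^*)-d_i(\lambda^*)\Big\}.$$
Its zero set $\mathcal A$ consists of the states with $\hat\lambda=\lambda^*$, $\hat q=q^*$, $\xi_i=d_i(\lambda^*)$, and each $\hat x_i$ in the convex hull of the best responses to $\lambda^*$.

Below, $K$ denotes constants that depend only on $\bar C,F,\bar\lambda,\eta_2,\eta_3,g,k,m,\kappa$. They do not otherwise depend on $N$ or $f_i$, and they are independent of $\omega$, $\bar n$, and the initial condition. The proofs never use the initial phase of the dither, so we take the initial time to be zero.

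*Theorem 2:* Under Assumptions 1 and 2, every solution of (6)–(10) has the following properties.

(i) For all $t\ge0$,
$$\mathcal E(t)\le K\Big(\mathcal E(0)+\sqrt{\mathcal E(0)}\Big)e^{-\alpha t/4}+K\sqrt\varepsilon . \tag{12}$$
In particular, $\mathcal A$ is UGPA stable with respect to $\varepsilon$.

(ii) The time averages satisfy
$$\langle Y-\hat q\rangle\le0,\qquad\Big\langle\sum_iC_i(u_i)+W(\hat q)\Big\rangle\le J_R+KN\varepsilon\le J^*+KN\varepsilon . \tag{13}$$

(iii) If each consumer has a unique best response to $\lambda^*$, then $\mathcal A$ is a single point, whose $(\hat x,\hat q)$ component is the unique global solution of (P).

*Remark 2:* Under the hypotheses of [1, Theorem 2] with $\tau>0$, we have $\rho_i=0$, and each $L_i(\cdot,\lambda^*)$ is strongly convex. Hence (iii) applies with arbitrarily small amplitudes, and $|\hat x_i-x_i^*|^2$ is bounded by a constant times $\mathcal E$. In that setting (6)–(10) gives global rather than semi-global stability. Without noise, the residual vanishes as $\omega\to\infty$ at a fixed amplitude.

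The proof uses two lemmas about one consumer, whose index we drop. The first says that the dither can always reach a setting that removes a fixed fraction of the optimality gap.

*Lemma 2:* Let $p\in[0,\bar\lambda]$ and $\zeta>0$. There is $x^\circ\in X$ such that, for every $x\in X$, the point $z(x)=x+\Pi_{[-a/2,a/2]}(x^\circ-x)\in X$ satisfies
$$C(z(x))+p\bar f(z(x))\le(1-\kappa)\check L(x,p)+\kappa d(p)+\zeta . \tag{14}$$

*Proof:* Write $d=d(p)$ and $z=z(x)$. By Assumption 1, $f$ has a continuity point $x^\circ$ with $L(x^\circ,p)\le d+\zeta/2$. Let $l=|x^\circ-x|$. If $l\le a/2$, then $z=x^\circ$, and (14) follows from $\check L\ge d$. This is always the case under Assumption 2(a).

Suppose that $l>a/2$ and that Assumption 2(b) holds. Put $H=C+p\check f$. Since $\check f$ is continuous, $\bar f\le\check f+\rho$. Therefore
$$d-p\rho\le H\le\check L(\cdot,p),\qquad C+p\bar f\le H+p\rho,\qquad H(x^\circ)\le d+\zeta/2 .$$
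Strong convexity at the midpoint gives $H(x)+H(x^\circ)\ge2(d-p\rho)+\eta_1l^2/4$. Since $\eta_1l^2/8\ge\eta_1a^2/32\ge2p\rho$, we obtain
$$H(x)-d+\zeta/2\ge\eta_1l^2/8 .$$
Let $\theta=a/(2l)\in[2\kappa,1)$, so that $z=(1-\theta)x+\theta x^\circ$. Then
$$\tfrac\theta2\big(H(x)-d+\zeta/2\big)\ge\eta_1al/32\ge\eta_1a^2/64\ge p\rho .$$
By convexity of $H$,
$$\begin{aligned}C(z)+p\bar f(z)-d&\le(1-\theta)(H(x)-d)+\theta\zeta/2+p\rho\\&\le(1-\theta/2)(H(x)-d)+\zeta\\&\le(1-\kappa)(\check L(x,p)-d)+\zeta .\end{aligned}$$
This is (14). ■

The second lemma shows that the consumer tracks its globally minimal cost while the price moves. Define
$$\ell=C(u)+\hat\lambda y,\qquad G=\xi-d(\hat\lambda),\qquad B=|G|+\check L(\hat x,\hat\lambda)-d(\hat\lambda).$$

*Lemma 3:* Let (6)–(8) be driven by a Lipschitz price with $0\le\hat\lambda\le\bar\lambda$ and $F|\dot{\hat\lambda}|\le m/2$ for $t\ge0$. Put $B_0=B(0)$. Then $B(t)\le3\Gamma(t)$ for all $t\ge0$, where
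$$\Gamma(t)=\frac{41\varepsilon+B_0e^{-\omega t}}{\kappa}+\max\Big\{\frac{B_0}{\kappa}-\frac{mt}{4},\,0\Big\}.$$

*Proof:* Put $\varepsilon_0=m/\omega$.

*Step 1: comparison of the two filters.* The values $\hat x(t)$ and $\xi(t)$ are averages with the same weights. The initial value has weight $e^{-\omega t}$, and the input at time $s$ has density $\omega e^{-\omega(t-s)}$. The mean of $t-s$ under these weights is at most $1/\omega$. Moreover,
$$\check L(u(s),\hat\lambda(t))\le\ell(s)+\tfrac m2(t-s),\qquad \check L(\hat x(0),\hat\lambda(t))\le\xi(0)+B_0+\tfrac m2t .$$
Jensen's inequality gives
$$\check L(\hat x(t),\hat\lambda(t))\le\xi(t)+B_0e^{-\omega t}+\varepsilon . \tag{15}$$

*Step 2: a barrier for the phase.* Let $\gamma(t)=(37\varepsilon+B_0e^{-\omega t})/\kappa$. Suppose that $G>\gamma$ on $(t',t'']$, where $t''-t'\le32/\omega$. We claim that
$$G(t'')\le G(t')+8\varepsilon_0-\tfrac m2(t''-t'). \tag{16}$$

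Apply Lemma 2 with $p=\hat\lambda(t')$ and $\zeta=\varepsilon_0$. On $[t',t'']$ we have $F|\hat\lambda-p|\le16\varepsilon_0$. Define
$$\phi=\arcsin\frac{z(\hat x)-\hat x}{a}\in\Big[-\frac\pi6,\frac\pi6\Big],\qquad\Theta=\omega t+\frac{\xi}{\varepsilon_0}-\phi .$$
The map $x\mapsto z(x)-x$ is 1-Lipschitz and $|\dot{\hat x}|\le\omega a$, so $|\dot\phi|\le2\omega$. Hence
$$\frac{\varepsilon_0}{\omega}\dot\Theta\le\Psi(t):=C(u)+\hat\lambda\bar f(u)-\xi+3\varepsilon_0+\bar n .$$
The function $\Psi$ is upper semicontinuous in $t$.

At any time in $(t',t'']$ with $\Theta\in2\pi\mathbb Z$, equation (6) gives $u=z(\hat x)$. Use (14), change the price from $p$ to $\hat\lambda$ on both sides, and then use (15):
$$\begin{aligned}C(u)+\hat\lambda\bar f(u)&\le(1-\kappa)\check L(\hat x,\hat\lambda)+\kappa d(\hat\lambda)+33\varepsilon_0\\&\le\xi-\kappa G+B_0e^{-\omega t}+\varepsilon+33\varepsilon_0 .\end{aligned}$$
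Thus $\Psi\le\kappa(\gamma-G)<0$ at that time. By upper semicontinuity, $\Theta$ is strictly decreasing near it.

It follows that $\Theta$ cannot reach a multiple of $2\pi$ from below during $(t',t'']$. So $\Theta(t'')<\Theta(t')+2\pi$, and
$$\xi(t'')-\xi(t')\le(2\pi+\pi/3)\varepsilon_0-m(t''-t').$$
Since $d(\hat\lambda)$ changes by at most $m(t''-t')/2$, this proves (16).

*Step 3: iteration.* Fix $t$. Since $G(0)<\gamma(0)$, there is a last time $t_1\in[0,t]$ with $G(t_1)\le\gamma(t_1)$. Divide $[t_1,t]$ into at most $1+\omega(t-t_1)/32$ intervals of length at most $32/\omega$. Summing (16) gives
$$G(t)\le\gamma(t_1)+8\varepsilon_0-\tfrac m4(t-t_1).$$
The right side is convex in $t_1$, so it is largest at $t_1=0$ or $t_1=t$. Since $\kappa\le1/2$, we get $G\le\Gamma$. Finally, (15) and $\check L\ge d$ give $G\ge-\Gamma$ and $\check L(\hat x,\hat\lambda)-d(\hat\lambda)\le2\Gamma$. ■

*Proof of Theorem 2:* We restore the consumer indices, so that $d=\sum_id_i$ again. Put $e=\hat\lambda-\lambda^*$ and $r=(\hat q-q^*)/N$, and let $Z=R+\max_iB_i$. The Lipschitz dependence on the price gives $Z\le K\mathcal E$ and $\mathcal E\le KZ$.

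*Step 1: the coupling inequality.* By the mean value theorem, $(e,r)$ satisfies (2) with $v=r+\dot e/g$. When the projection in (10) is inactive, $v=(Y-q^*)/N$. When it is active, $v=r\ge(Y-q^*)/N$ and $e\le0$. In both cases $ev\le e(Y-q^*)/N$.

Let $\delta_i=\ell_i-d_i(\hat\lambda)\ge0$ and $\delta=N^{-1}\sum_i\delta_i$. By the definition of $d$ and by (4),
$$\sum_iC_i(u_i)+\lambda^*Y\ge d(\lambda^*),\qquad \sum_iC_i(u_i)+\hat\lambda Y\le d(\lambda^*)+q^*e+N\delta . \tag{17}$$
Subtracting gives $e(Y-q^*)\le N\delta$. Also $|Y-q^*|\le NF$. Lemma 1 now yields
$$\dot V\le-\alpha R^2+2\min\{\delta,\,F|e|\}. \tag{18}$$

*Step 2: entry into a bounded region.* Since $2F|e|\le\alpha R^2/2+2gF^2/\alpha$, (18) gives $\dot V\le-\alpha V/2+2gF^2/\alpha$. Hence
$$R(t)\le2R(0)e^{-\alpha t/4}+4\sqrt g\,F/\alpha . \tag{19}$$
The input of the filter (8) is bounded in absolute value by $\bar C+F\hat\lambda+1$, and its bandwidth is $\omega\ge\alpha$. Also $|\xi_i(0)|\le K(1+Z(0))$ and $B_i\le|\xi_i|+3(\bar C+F\hat\lambda)$. Therefore
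$$Z(t)\le K\big(1+Z(0)e^{-\alpha t/4}\big),\qquad t\ge0. \tag{20}$$

Let $t_0\ge0$ be the first time at which $Z(0)e^{-\alpha t_0/4}\le c_0:=\sqrt gF/(2\alpha)$. For $t\ge t_0$, (19) gives $R\le5\sqrt gF/\alpha$. Consequently
$$\hat\lambda\le\bar\lambda,\qquad F|\dot{\hat\lambda}|\le gF(F+|r|)\le gF^2(1+5\Omega/\alpha)\le m/2 .$$
So Lemma 3 applies from time $t_0$.

Put $s=t-t_0$ and $Z_1=Z(t_0)$, and note that $Z_1\le K$ by (20). The last term of $\Gamma(s)$ is at most $Z_1/\kappa$. It vanishes once $s\ge4Z_1/(\kappa m)$, and this threshold is at most $K$. Thus
$$\max_iB_i(t)\le K\big(Z_1e^{-\alpha s}+\varepsilon\big),\qquad t\ge t_0 . \tag{21}$$

*Step 3: convergence of price and supply.* By (8), $\ell_i=\xi_i+\dot\xi_i/\omega-n_i$. For $t\ge t_0$ this implies
$$\delta_i\le G_i+\dot G_i/\omega+\varepsilon . \tag{22}$$
Let $G_{\rm av}=N^{-1}\sum_iG_i$ and $U=V-2G_{\rm av}/\omega$. From (18), (21), and (22),
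$$\dot U\le-\alpha U+2(1-\alpha/\omega)G_{\rm av}+2\varepsilon\le-\alpha U+K\big(Z_1e^{-\alpha s}+\varepsilon\big).$$
Since $Z_1\le K$, we have $U(t_0)\le KZ_1$. Integration gives $U\le K(Z_1e^{-\alpha s/2}+\varepsilon)$. Using $R^2\le4U+8|G_{\rm av}|/\alpha$ and (21), we obtain
$$Z(t)\le K\big(\sqrt{Z_1}\,e^{-\alpha s/4}+\sqrt\varepsilon\big),\qquad t\ge t_0 . \tag{23}$$

If $t_0=0$, this proves (12). If $t_0>0$, then $Z(0)e^{-\alpha t_0/4}=c_0$. In that case (20) gives $Z(t)\le KZ(0)e^{-\alpha t/4}$ for $t\le t_0$. For $t\ge t_0$, insert $\sqrt{Z_1}\le K=KZ(0)e^{-\alpha t_0/4}/c_0$ into (23). This again proves (12).

The function $\mathcal E$ is continuous and proper on the state space, and it vanishes exactly on $\mathcal A$. It therefore lies between two class $\mathcal K_\infty$ functions of the distance to $\mathcal A$. So (12) implies UGPA stability, which completes (i). Part (iii) follows from Theorem 1.

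*Step 4: time averages.* Equation (10) gives
$$\int_{t_1}^{t_2}(Y-\hat q)\,dt\le\frac{\hat\lambda(t_2)-\hat\lambda(t_1)}{g^\lambda}, \tag{24}$$
with equality if $\hat\lambda>0$ on $[t_1,t_2]$. Since $\hat\lambda$ is bounded, $\langle Y-\hat q\rangle\le0$. Integrating (22) and using (21) gives
$$\langle\delta_i\rangle\le K\varepsilon . \tag{25}$$
Now combine the second inequality of (17) with $W(\hat q)\le W(q^*)+\lambda^*Nr+N\eta_3r^2/2$:
$$\sum_iC_i(u_i)+W(\hat q)-J_R\le N\delta-\hat\lambda(Y-\hat q)-Ner+\tfrac12N\eta_3r^2 .$$
The term $\hat\lambda(Y-\hat q)$ is the derivative of the bounded function $\hat\lambda^2/(2g^\lambda)$, so its average is zero. The last two terms are at most $KNR^2$, and $\limsup R^2\le K\varepsilon$ by (23). Together with (25), this proves (13). ■

*Remark 3:* By (12) and (25), $\langle L_i(u_i,\lambda^*)-d_i(\lambda^*)\rangle\le K\sqrt\varepsilon$. So even with a large amplitude, the fraction of time that $u_i$ spends outside any fixed neighborhood of the best responses tends to zero with $\varepsilon$. The excursions are fast, however, and $|\dot u_i|$ can be of order $\omega^2$. The analysis relies on the static plant model, which is also that of [1].

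### C. Probing Amplitude and Matching Error

Assumption 2(b) asks for an amplitude of order $\sqrt{\rho/\eta_1}$. An indistinguishability argument shows that this order is necessary.

Take $N=1$, $X=[-b,b]$, $C(x)=\eta_1x^2/2$ with $\eta_1>0$, and $W$ as in Assumption 1. Let $0<\rho\le F/2$ and $\lambda_0=W'(F/2)>0$. Suppose that $r_0=\sqrt{\lambda_0\rho/\eta_1}\le b$. Let $\mathcal F_\rho$ be the set of smooth functions $X\to[F-\rho,F]$. Each of them has nonconvexity at most $\rho$.

By a *controller* we mean any dynamical system that generates $u(t)\in X$ and $\hat q(t)$ and depends on $f$ only through $y=f(u)$. It may be time-varying, hybrid, or infinite-dimensional.

*Theorem 3:* Suppose that, for every $f\in\mathcal F_\rho$, every solution from every initial time and controller state exists for all future times and satisfies
$$\langle y-\hat q\rangle\le0,\qquad\langle C(u)+W(\hat q)\rangle<J^*+\lambda_0\rho/2 . \tag{26}$$
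Then, for the plant $f\equiv F$, whose optimal setting is $0$, every point of $[-r_0,r_0]$ is a limit point of $u(t)$ as $t\to\infty$, along every solution.

*Proof:* Suppose that some solution avoids a neighborhood $I$ of $z\in[-r_0,r_0]$ for $t\ge t_1$. Choose $f_1\in\mathcal F_\rho$ with $f_1=F$ outside $I$ and $f_1(z)=F-\rho$. The same trajectory, started at $t_1$, is a solution for $f_1$.

Along it $y=F$. The first inequality of (26) and the bound $W(\hat q)\ge W(F)+W'(F)(\hat q-F)$ give $\langle C(u)+W(\hat q)\rangle\ge W(F)$. But the optimal value for $f_1$ satisfies
$$J^*\le\eta_1z^2/2+W(F-\rho)\le W(F)-\lambda_0\rho/2 .$$
This contradicts (26). ■

By Theorem 2, our algorithm satisfies (26) for small $\varepsilon$ with $a=\min\{4b,\,8\sqrt{\bar\lambda\rho/\eta_1}\}$. For $f\equiv F$ it has $\limsup|u|\le a+o(1)$ as $\varepsilon\to0$. Its probing radius is thus optimal up to the factor $8\sqrt{\bar\lambda/\lambda_0}$, which is independent of $\rho$ and $\eta_1$. Theorem 3 does not concern controllers that require a prescribed initialization.

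We turn to ties. If many consumers are indifferent at the price $\lambda^*$, they may switch together, and $Y-\hat q$ may oscillate with amplitude of order $N$. Small price offsets prevent this. Let $\Delta=\max_i(\sup f_i-\inf f_i)$ be the largest range of one device.

*Theorem 4:* Let Assumptions 1 and 2 hold, with $\bar\lambda+1$ in place of $\bar\lambda$ in Assumption 2(b). Let each consumer draw, once and independently, an offset $\sigma_i$ uniform on $[0,\varepsilon^{1/6}]$, and use $\hat\lambda+\sigma_i$ in place of $\hat\lambda$ in (8). Then there is a function $\Xi\ge0$ of the offsets, with $\mathbb E\,\Xi\le K\varepsilon^{1/6}$, such that every solution satisfies
$$\big\langle(Y-\hat q)^2\big\rangle\le\frac{\Delta^2}{4}+N^2\Xi,\qquad \big\langle J(u)\big\rangle\le J_R+\frac{\eta_3\Delta^2}{8N}+N\Xi . \tag{27}$$

Here $J(u)$ is the cost in (P) of the applied settings, with supply equal to demand at each instant. Without noise, and for fixed per-consumer data, a frequency polynomial in $N$ and $1/\nu$ makes both remainders smaller than $\nu$ in expectation.

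*Proof:* Replace $L_i(x,p)$ by $L_i(x,p+\sigma_i)$, and $d$ by $\tilde d(p)=\sum_id_i(p+\sigma_i)$. In this proof $\lambda^*$, $q^*$, and $\tilde J_R$ refer to the maximization of $\tilde d-W^*$. The bounds on $\lambda^*$ and $q^*$, and inequality (4), hold as before. Also $\tilde J_R\le J_R+NF\varepsilon^{1/6}$.

Lemmas 2 and 3 apply to the prices $\hat\lambda+\sigma_i\le\bar\lambda+1$, and (17) holds with $C_i(u_i)+\sigma_iy_i$ in place of $C_i(u_i)$. Hence (23)–(25) remain valid, with constants independent of the offsets.

*Step 1: the mean of $Y$.* By (23), eventually $|e|,|r|\le K_0\sqrt\varepsilon$ for some constant $K_0\le K$. If $\lambda^*>K_0\sqrt\varepsilon$, then (24) is eventually an equality. Otherwise $q^*\le N\lambda^*/\eta_2\le KN\sqrt\varepsilon$, and we use (24) together with $Y\ge0$. In both cases
$$\limsup_{T\to\infty}\Big|\frac1T\int_0^T(Y-q^*)\,dt\Big|\le KN\sqrt\varepsilon . \tag{28}$$

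*Step 2: the range of $Y$.* Define
$$S=\sum_i\big(C_i(u_i)+(\lambda^*+\sigma_i)y_i\big)-\tilde d(\lambda^*).$$
Then $0\le S\le N\delta+NF|e|$, so $\langle S\rangle\le KN\sqrt\varepsilon$.

For every real $p$ we have $C_i(u_i)+py_i\ge d_i(p)$. Indeed, this holds at $y_i=f_i(u_i)$, at $y_i=\bar f_i(u_i)$ by taking limits, and hence in between. With $h=\varepsilon^{1/3}$, it follows that $S\pm hY\ge\tilde d(\lambda^*\pm h)-\tilde d(\lambda^*)$. Equivalently,
$$Y_--\frac Sh\le Y\le Y_++\frac Sh,$$
where
$$Y_-=\frac{\tilde d(\lambda^*+h)-\tilde d(\lambda^*)}{h},\qquad Y_+=\frac{\tilde d(\lambda^*)-\tilde d(\lambda^*-h)}{h}.$$

Let $\Delta_h=Y_+-Y_-\ge0$ and $Y_0=(Y_++Y_-)/2\in[0,NF]$. Since $|Y-Y_0|\le\min\{NF,\ \Delta_h/2+S/h\}$, we have
$$(Y-Y_0)^2\le\Delta_h^2/4+2NFS/h .$$
Also $(Y-q^*)^2\le(Y-Y_0)^2-2(q^*-Y_0)(Y-q^*)$. Averaging and using (28) gives
$$\big\langle(Y-q^*)^2\big\rangle\le\Delta_h^2/4+KN^2\varepsilon^{1/6}. \tag{29}$$

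*Step 3: the offsets separate the ties.* Let $\mu_i=-d_i''$, a nonnegative measure of total mass at most $\Delta$. Put $p_i=\lambda^*+\sigma_i$. Then $\Delta_h=\sum_ib_i$, where
$$0\le b_i=\frac{2d_i(p_i)-d_i(p_i-h)-d_i(p_i+h)}{h}\le\mu_i([p_i-h,p_i+h])\le\Delta .$$
Whatever the value of $\lambda^*$,
$$\sum_{i\ne j}b_ib_j\le P:=\sum_{i\ne j}(\mu_i\otimes\mu_j)\big\{(s,s'):|s-s'-\sigma_i+\sigma_j|\le2h\big\}.$$
For fixed $s,s'$, the event in braces has probability at most $4h/\varepsilon^{1/6}$. By Fubini's theorem, $\mathbb EP\le4N^2\Delta^2\varepsilon^{1/6}$.

If $b_j$ is the largest of the $b_i$, then $\sum_{i\ne j}b_i^2\le b_j\sum_{i\ne j}b_i\le P/2$. Hence
$$\Delta_h^2\le\Delta^2+3P/2 . \tag{30}$$

*Step 4: conclusion.* Take $\Xi=K(\varepsilon^{1/6}+P/N^2)$. The first bound in (27) follows from (29), (30), and $\limsup|\hat q-q^*|\le KN\sqrt\varepsilon$. For the second, $W$ is nondecreasing on $[0,NF]$ and $\sigma_iy_i\ge0$, so
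$$J(u)\le\sum_i\big(C_i(u_i)+\sigma_iy_i\big)+W(Y)\le\tilde J_R+S+\frac{\eta_3}{2N}(Y-q^*)^2 .$$
Averaging and using (29) and (30) completes the proof. ■

## IV. APPLICATIONS TO DEMAND RESPONSE WITH STAGED HVAC SYSTEMS

We use the market model of [1]. The setting is a temperature $T_i\in[T_i^{\min},T_i^{\max}]$, and the discomfort is $c_i(T_i)=\gamma_i(T_i-T_i^N)^2$, where $T_i^N$ is the preferred temperature and $\gamma_i>0$. The generation cost is quadratic with positive coefficients, and we take $0<\tau<1$.

Suppose that unit $i$ has finitely many compressor stages. Its power $f_i$ is then a staircase with unknown levels and unknown interior switching temperatures. Assumption 1 holds if the lower level is assigned at each jump. The unit runs
$$T_i=\Pi_{[T_i^{\min},T_i^{\max}]}\Big(\hat T_i+a_i\sin\big(\omega t+\tfrac\omega m\xi_i\big)\Big),$$
$$\dot{\hat T}_i=-\omega(\hat T_i-T_i),\qquad\dot\xi_i=-\omega\big(\xi_i-\tau\gamma_i(T_i-T_i^N)^2-\hat\lambda y_i\big),$$
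and the utility company runs (9) and (10).

If the staircase lies between some convex curve and the same curve raised by $\varrho>0$, then $\rho_i\le\varrho$. With $\eta_1=2\tau\gamma_i$, the amplitude condition in Assumption 2 is met by
$$a_i=\min\Big\{2(T_i^{\max}-T_i^{\min}),\ \sqrt{\frac{32\bar\lambda\varrho}{\tau\gamma_i}}\Big\}.$$
The convex curve need not be known. Theorem 2 applies to the staircase problem itself, so no approximation error of size $\varrho$ remains as $\varepsilon\to0$. For a fleet of identical units, the offsets of Theorem 4 prevent synchronized switching without further communication.

## V. NUMERICAL RESULTS

The values in this section are computed in closed form; no simulation is reported. We take the costs and limits used in [1]: $N=10$, $T_i\in[24,26]$, $c_i=10(T_i-24)^2$, and $w(q)=0.1q^2+0.5q+2$. We set $\tau=1/2$ and use two-stage units,
$$f_i(T)=\begin{cases}3,&T<24+s_i,\\2,&T\ge24+s_i.\end{cases}$$
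Then $F=3$, $\Delta=1$, $\eta_2=\eta_3=1$, and $d_i(p)=\min\{3p,\ 5s_i^2+2p\}$ for $p\ge0$. The gains $g^\lambda=0.1$ and $k^q=90$ give $\alpha=1/2$. Without noise, Assumption 2 holds with $a_i=4$, $m=558$, and $\omega\ge558$. These sufficient values have not been optimized.

*Distinct units.* Let $s_i=0.1\,i$. All $1024$ allocations with $T_i\in\{24,\,24+s_i\}$ are strict local minimizers of $J$. One of them is $T_i\equiv24$, with cost $53.5$. There, a dither of amplitude below $0.1$ sees constant consumption.

The equilibrium is $\lambda^*=2.55$, $q^*=23$. The best responses are unique: units $1$ to $7$ choose $24+s_i$, and the others choose $24$. By Theorem 2, this allocation, with cost $J^*=40.2$, is UGPA stable.

*Identical units.* Let $5s_i^2=2.7$ for all $i$. Then $\lambda^*=2.7$ and $q^*=24.5$, and every unit is indifferent between its two stages. If the units switch together between $Y=20$ and $Y=30$ with mean $q^*$, the root-mean-square mismatch is $\sqrt{24.75}\approx4.97$. With offsets, Theorem 4 gives the limiting bound $0.5$. No choice of settings does better at the supply $q^*$, because $\sum_if_i$ is an integer.

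Moreover, $J_R=51.9875$ and $J^*=52$. Their difference equals $\eta_3\Delta^2/(8N)$, so the constant $1/8$ in (27) cannot be reduced.

## VI. CONCLUSIONS

Modulating the dither phase by each consumer's filtered cost removes the need for convexity and smoothness of the unknown constraint functions, and it makes the stability of the primal-dual loop global. The attractor is the global optimum when best responses at the equilibrium price are unique. In the remaining cases the settings need not converge, but price and supply do so practically, and the optimal cost is matched in time average. The required probing amplitude has optimal order, and random offsets reduce the limiting load fluctuation to half the range of one device.

The results assume static devices with scalar settings, local measurements, and a single resource with a strongly convex supply cost. Thermal dynamics, rate limits, and switching costs would restrict the fast excursions of the dither, and they are not covered here.
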